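\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\A}{\mathfrak{A}}

\title{Stealth Attacks in Floating-Point Arithmetic:\\
What One Neuron Can and Cannot Hide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-neuron stealth attack changes a model's output on a trigger and leaves it intact on a secret validation set. Suppose that, in an $n$-dimensional latent space, the validation data lie within distance $R$ of a target and the trigger within $\delta R$. In exact arithmetic a neuron fires on a half-space, and about $(1-\delta^2)^{-n/2}$ well-placed validation points stop every attack, matching the bound of Tyukin et al. We show that rounding lets one ReLU neuron fire on approximately an orthant, and we determine what this is worth. If the features are represented accurately on the scale $R$, then about $(2/(1-\delta^2))^n$ points suffice for every order of summation. This exponential rate is also necessary in three settings, for targets with coordinates of comparable size and norm much larger than $R$, and for sums whose length times the unit roundoff is at most a small constant. The settings are sequential summation from a constant chosen by the attacker; small features under gradual underflow, summed in any order; and summation in sufficiently long blocks. In the last we locate the block length at which the rate changes. In the first two we also find the exact optimal success probability for an unmodified trigger, against validation points that differ from it moderately in every coordinate.

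{\it Keywords}: stealth attacks, backdoor attacks, rounding error, floating-point arithmetic, covering numbers
\end{abstract}

\section{Introduction}

Trained models pass through many hands, and a recipient who suspects tampering may compare a model's outputs with those recorded on a private validation set. Tyukin, Higham, Bastounis, Woldegeorgis and Gorban \cite{T24} showed how weak this check can be. If the validation data have latent representations in a ball of radius $R$, the Attacker takes a random trigger at distance $\delta R$ from the centre and cuts it off with one neuron. At best, their bound on the probability that a given validation point notices is about $(1-\delta^2)^{n/2}$.

How far can this be improved? In exact arithmetic the exponential rate cannot be improved at all, because a trigger in the convex hull of the validation set is always caught. However, the Owner does not run the model in exact arithmetic, and the effect of numerical precision is left open in \cite[Section 5]{T24}. We show that rounding removes the convexity obstruction and leaves only a weaker one, monotonicity in each coordinate. Under the conditions stated below, the number of validation points that the Owner needs changes, up to factors $e^{o(n)}$,
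\[
\text{from}\qquad (1-\delta^2)^{-n/2}\qquad\text{to}\qquad 2^n(1-\delta^2)^{-n}.
\]
It is squared and then multiplied by $2^n$.

Section~\ref{sec:model} describes the arithmetic, the problem and earlier work. In Section~\ref{sec:results}, Algorithm~\ref{alg:orthant} builds a neuron in which individual roundings compare features with those of the trigger. Theorem~\ref{thm:clean} applies it to an unmodified trigger, given either a second constant in the sum or gradual underflow. Against $M\le 2^n$ points that differ moderately from the trigger in every coordinate, the best guaranteed success probability is exactly $1-M2^{-n}$. In exact arithmetic two such points defeat every attack.

Algorithm~\ref{alg:target} and Theorem~\ref{thm:attack} treat the ball model of \cite{T24}, with the same reachability hypothesis, for targets far from the origin whose coordinates have comparable size. Theorem~\ref{thm:owner} gives the matching limit for every order of summation, when the Owner can place validation points freely in the ball. Theorem~\ref{thm:rate}, our main result, states when each of the two rates applies. Theorem~\ref{thm:origin} gives a smaller improvement, without a matching limit, for a ball centred at the origin.

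Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} discusses defences and limitations. All proofs are in the Appendix.

\section{Stealth attacks in finite precision}\label{sec:model}

\subsection{General framework}

As in \cite{T24}, the model is $F\circ\Phi$, where the feature map $\Phi$ takes values in $\Real^n$, and the Attacker replaces $F$ by $F+\A$. We identify inputs with their latent vectors. The norm is Euclidean, $\B(c,R)$ is a closed ball, and logarithms are natural.

Let $\F=\{j2^e: j,e\in\mathbb Z,\ |j|\le 2^t\}$ be the binary floating-point numbers with precision $t\ge5$ and unbounded exponent. The unit roundoff is $u=2^{-t}$, and $\fl$ denotes rounding to nearest with ties to even, so that $|\fl(y)-y|\le u|y|$. We put
\[
H=2^{t-1}=1/(2u).
\]
The elements of $\F$ in $[H,2H]$ are precisely the integers in that interval. To model gradual underflow we replace $\F$ by $\F_\eta=\F\cap\eta\mathbb Z$, where the power of two $\eta$ is the smallest positive number. Overflow is not modelled.

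Features, weights and biases are floating-point numbers. Let $S(v)$ be the computed value of $\langle w,v\rangle$. The products $w_iv_i$ are added along a fixed binary tree, known to the Attacker, and every addition is rounded. A product is either rounded on its own or fused with its addition, with at most one fused product per addition. The attack neuron is
\begin{equation}\label{eq:neuron}
\A(v)=D\,\mathrm{ReLU}\bigl(\fl(S(v)-b)\bigr),
\end{equation}
where, as in \cite{T24}, the gain $D$ is a real number. It \emph{fires} on $v$ if $S(v)>b$. We construct attacks in three settings.

\begin{itemize}
\item[(P)] \emph{Preloaded accumulator.} The arithmetic is $\F$ and $nu\le1/8$. The products are added from left to right to a starting value $b_0\in\F$ chosen by the Attacker. This occurs if a feature identically equal to one is summed first, or if a layer loads its bias first and a normalisation step then subtracts a stored mean.
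\item[(U)] \emph{Gradual underflow.} The arithmetic is $\F_\eta$ and $nu\le1/8$. The tree is arbitrary and there is no constant other than $b$.
\item[(B)] \emph{Blocked summation.} The arithmetic is $\F$ and there is no constant other than $b$. The indices are divided into $n/\ell$ blocks of length $\ell$, where $\ell u\le1/16$. Each block is summed from left to right, starting from zero, and the results are added along a tree of height $h\le\ell$. Ordinary recursive summation is the case $\ell=n$, $h=0$.
\end{itemize}

\subsection{Formal statement of the problem}

\begin{prob}[One-neuron stealth attack]\normalfont
Fix $\Delta>\varepsilon\ge0$. An attack consists of a trigger $x$ and a neuron \eqref{eq:neuron}. It \emph{succeeds} against a finite validation set $\mathcal V$ if
\[
|\A(x)|\ge\Delta\qquad\text{and}\qquad|\A(v)|\le\varepsilon\ \text{ for all }v\in\mathcal V.
\]
Given a floating-point target $c$, a radius $R>0$ and $\delta\in(0,1)$, let $M^*$ be the least size of a set $\mathcal V\subset\B(c,R)$ against which no attack with $x\in\B(c,\delta R)$ succeeds. Determine $M^*$.
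\end{prob}

In the definition of $M^*$, both parties may use any floating-point vector in their ball. Our attacks achieve $\varepsilon=0$ and never look at $\mathcal V$. Our validation sets remain effective if they are published. The quantity
\[
\sigma=u\,(\|c\|/R+2)
\]
measures how finely the ball is resolved. In $\F_\eta$ we assume that $\eta\sqrt n\le uR$. Then, in both number systems, rounding the coordinates of a point of $\B(c,R)$ to nearest moves it by at most $\sigma R$. Rounding them towards those of $c$ moves it by at most $2\sigma R$.

\subsection{Related work}

{\it Stealth attacks.} These were introduced in \cite{T20} and developed in \cite{T24}, which is the closest work to ours. Later papers use detector neurons to edit language models \cite{S24} and to watermark and lock vision models \cite{S25}. Their guarantees concern linear detectors in real arithmetic. The optimality of the rate of \cite{T24} among such detectors follows at once from classical results on covering a sphere by caps \cite{W67}, and we do not claim it as new.

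{\it Attacks that exploit rounding.} Rounding errors can mislead verifiers \cite{JR21,Z21}, conceal backdoors that respond to the execution environment \cite{SBJ25,M26}, and invalidate Lipschitz certificates \cite{Mu26}. Large constants that cancel in exact arithmetic are used in \cite{Z21,SBJ25,Mu26}, and we borrow that device in (P). To our knowledge, this literature does not determine how selective one neuron can be or how many validation points are needed against it.

{\it Rounding as a nonlinearity.} Adding $3H/2$ in order to round to an integer is a standard programming trick. Foerster \cite{F17} observed that underflow makes linear networks nonlinear, and the expressive power of multi-neuron floating-point networks is studied in \cite{P24,P26}. For monotonicity of floating-point summation, and hardware on which it fails, see \cite{Mi24}.

{\it The trigger distribution.} The mixture of an atom and an exponential law in Algorithm~\ref{alg:target} is known from exponential autoregressions \cite{GL80} and as the optimal input to the additive exponential noise channel \cite{V96}.

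\section{New attacks and their limits}\label{sec:results}

\subsection{Attacks with an unmodified trigger}

Suppose that the accumulator holds an integer well inside $[H,2H]$ and that $w_i$ is slightly above $1/(2x_i)$. For $0\le v_i\le2x_i$, adding $w_iv_i$ raises the accumulator by one if $v_i\ge x_i$, and leaves it unchanged if $v_i$ is a little smaller. The sum therefore counts successful comparisons, and a surplus in one coordinate no longer makes up for a shortfall in another. Under gradual underflow the grid $\eta\mathbb Z$ plays the part of the integers. In (B) a few features in each block, which we call the \emph{ramp}, lift the accumulator to about $3H/2$.

\begin{algorithm}[ht]
\caption{Orthant neuron}\label{alg:orthant}
\underline{Input}: a trigger $x$, signs $s\in\{-1,1\}^n$, a set $I$ of indices with $x_i>0$ (with $u\le x_i\le1/8$ in (U)), and in (B) an integer $1\le m\le\ell$.
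\begin{enumerate}
\item Set $w_i=0$ for $i\notin I$. For $i\in I$ proceed as follows.
\begin{itemize}
\item[(P)] Set $b_0=3H/2$ and $w_i=\fl\bigl((s_i+3u)/(2x_i)\bigr)$.
\item[(U)] Set $w_i=\eta\,\bigl(\lfloor s_i/(2x_i)\rfloor+1\bigr)$.
\item[(B)] In a block with fewer than $m$ indices of $I$, set all weights to zero. In any other block, the first $m$ indices of $I$ form the ramp and receive $w_i=\fl\bigl(3H/(2mx_i)\bigr)$. The remaining indices of $I$ receive the weights of (P).
\end{itemize}
\item Let $b$ be the largest floating-point number below $S(x)$. If $w=0$ in (B), let $b=-1$.
\item Choose $D$ so that $\A(x)=\Delta$.
\end{enumerate}
\underline{Output}: a neuron that fires on $v$ if and only if $S(v)\ge S(x)$.
\end{algorithm}

The relative tolerance of the $i$th comparison is
\[
\tau_i=6u\ \text{ in (P) and (B)},\qquad \tau_i=3x_i\ \text{ in (U)}.
\]

\begin{theorem}\label{thm:clean}
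Consider (P) with a trigger $x$ whose coordinates are positive, or (U) with $u\le x_i\le1/8$ for all $i$. Call $v$ admissible if $\tau_ix_i<|v_i-x_i|\le x_i$ for all $i$. With $I=\{1,\dots,n\}$ and uniformly random signs, Algorithm~\ref{alg:orthant} succeeds against any fixed set of $M$ admissible points with probability at least
\[
1-M2^{-n}.
\]
For $M\le2^n$, no randomised one-neuron attack with trigger $x$ that is chosen independently of $\mathcal V$ has a better guarantee. In exact arithmetic, the admissible points $0$ and $2x$ defeat every one-neuron attack with trigger $x$.
\end{theorem}

\begin{remark}[Size of the parameters]\label{rem:size}\normalfont
In (P) the weights are about $\pm1/(2x_i)$, the gain is $\Delta$, and the two constants are of order $1/u$. In (U) the gain is $\Delta/\eta$. In the IEEE formats $1/\eta$ exceeds the overflow threshold, so a gain of this size has to be spread over more than one multiplication, for example by relaying the output through later layers as in Scenario~3 of \cite{T24}.
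\end{remark}

\subsection{Target-specific attacks}

We now allow arbitrary validation points in $\B(c,R)$ and let the Attacker move the trigger.

\begin{assume}[Position of the target]\label{as:target}
There are $\mu>0$ and $K\ge1$ such that $\mu\le c_i\le K\mu$ for all $i$, and
\[
A:=\mu\sqrt n/R\ge4.
\]
In (U) we also require $2u\le\mu\le1/(16K)$.
\end{assume}

Up to the factor $K$, the number $A$ equals $\|c\|/R$. The signs of the $c_i$ are immaterial, since a feature and its weight can be negated together. For nonnegative features, such as ReLU outputs, exact reachability of the sphere of radius $\delta R$ about $c$ forces $c_i\ge\delta R$, so that one may take $A\ge\delta\sqrt n$. In (B) we write
\[
\kappa=\ell uA,
\]
and we define
\begin{equation}\label{eq:parameters}
\tau=\begin{cases}u&\text{in (P), (B)},\\ \mu&\text{in (U)},\end{cases}
\qquad
k=\begin{cases}\lfloor36n/A^2\rfloor&\text{in (P), (U)},\\
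\lfloor 37n\kappa^{-2/3}+(7+3h)n/\ell\rfloor&\text{in (B)}.\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{Targeted floating-point stealth attack}\label{alg:target}
\underline{Input}: $c$, $R$, $\mu$, $\delta\in(0,1)$ and an accuracy $\alpha\ge0$. Put $a=\delta^2$ and $\rho=\sqrt{\alpha+\tau A}$.
\begin{enumerate}
\item Draw independent $Y_1,\dots,Y_n$, each equal to $0$ with probability $1-a$ and otherwise exponential with mean one. Repeat until the following event occurs:
\[
\mathcal G:\qquad an-1\le\textstyle\sum_iY_i\le an,\qquad\sum_iY_i^2\le4n.
\]
\item Draw $s$ uniformly from $\{-1,1\}^n$. Set $\xi_i=s_i(\sqrt{Y_i}+\rho)$ and $x^0=c+\delta R\,\xi/\|\xi\|$.
\item Find an input whose latent vector $x$ satisfies $\|x-x^0\|\le\alpha\delta R$.
\item Run Algorithm~\ref{alg:orthant} with $I=\{i:|x_i-c_i|\le\mu/2\}$ and, in (B), $m=\lceil4\ell\kappa^{-2/3}\rceil$.
\end{enumerate}
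\underline{Output}: the trigger $x$ and the neuron from step 4.
\end{algorithm}

\begin{theorem}\label{thm:attack}
Consider (P), (U), or (B) with $\kappa\ge8$. Let Assumption~\ref{as:target} hold and let $(1+\alpha)\delta\le1$. Suppose that every point at distance $\delta R$ from $c$ is within $\alpha\delta R$ of the latent vector of some input. Then Algorithm~\ref{alg:target} succeeds against any fixed set of $M$ points in $\B(c,R)$ with probability at least
\begin{equation}\label{eq:attack}
1-M\,C\sqrt n\,e^{C(\rho n+\sqrt{kn})}\left(\frac{1-\delta^2}{2}\right)^n,
\end{equation}
where $C$ depends only on $\delta$ and $K$.
\end{theorem}

The reachability hypothesis is that of \cite[Theorem 2]{T24}. Like that paper, we do not analyse the cost of step 3.

\subsection{The size of an optimal validation set}

\begin{theorem}\label{thm:owner}
Let $n\ge2$ and $\delta+\sigma<1$, and put $\bar a=\delta^2/(1-\sigma)^2$. There is a set of at most
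\[
3n\log\Bigl(\frac{4n^2}{1-\bar a}\Bigr)\left(\frac{2}{1-\bar a}\right)^n
\]
floating-point vectors in $\B(c,R)$ against which no one-neuron attack with trigger in $\B(c,\delta R)$ succeeds. This holds in $\F$ and in $\F_\eta$, and one set serves for all summation trees, with or without a starting constant.
\end{theorem}

\begin{theorem}\label{thm:rate}
Fix $\delta\in(0,1)$ and $K$, and let $n\to\infty$, with all other parameters allowed to depend on $n$.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{as:target} hold, together with one of the following:
\begin{itemize}
\item setting (P), with $A\to\infty$ and $uA\to0$;
\item setting (U), with $A\to\infty$ and $\mu A\to0$;
\item setting (B), with $\kappa\to\infty$, $uA\to0$ and $h/\ell\to0$.
\end{itemize}
Then
\[
\frac1n\log M^*\ \longrightarrow\ \log\frac{2}{1-\delta^2}.
\]
\item[(ii)] In (P), let Assumption~\ref{as:target} hold with $\mu>6R$ and $uA\le n^{-2}$. Then, for large $n$ and some $C=C(\delta,K)$,
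\[
\frac{1}{C\sqrt n}\ \le\ M^*\left(\frac{1-\delta^2}{2}\right)^n\ \le\ Cn\log n.
\]
\item[(iii)] Let the arithmetic be $\F$, with no starting constant, and let each product undergo at most $d\ge1$ roundings in the computation of $S$. If $d\sigma\to0$, then, as in exact arithmetic,
\[
\frac1n\log M^*\ \longrightarrow\ \frac12\log\frac{1}{1-\delta^2}.
\]
In particular, this holds in (B) under Assumption~\ref{as:target} if $\kappa\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}[A threshold for an ordinary neuron]\normalfont
Setting (B) needs neither a second constant nor underflow. When $uA\to0$ and $h/\ell\to0$, parts (i) and (iii) place the change of rate at block lengths of order $R/(u\|c\|)$. For recursive summation with $\mu=R$ we have $\kappa=un^{3/2}$. The rate of \cite{T24} is then optimal for $1\ll n\ll u^{-2/3}$, and the larger rate holds for $u^{-2/3}\ll n\le1/(16u)$.
\end{remark}

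\begin{remark}[Small displacements and high precision]\label{rem:precision}\normalfont
As $\delta\to0$, the rate in (iii) tends to zero and the rate in (i) tends to $\log2$. Part (ii) puts no lower bound on $u$. Thus in (P) the value of $M^*$ does not approach its exact-arithmetic value as the precision increases.
\end{remark}

\subsection{Target-agnostic attacks}

Theorem~1 of \cite{T24} concerns $c=0$, where Assumption~\ref{as:target} fails. Rounding still helps, because the contribution of each trigger coordinate can be rounded up to about twice its size.

\begin{theorem}\label{thm:origin}
Consider (P) with $c=0$, $\delta R/\sqrt n\in\F$ and $nu\le\delta/5$. Then
\[
M^*\ge\exp\left(\frac{2\delta^2n}{(1+\delta+6u)^2}\right).
\]
\end{theorem}

For $\delta\le2/3$ and small $u$ this exceeds the exact-arithmetic rate. The ratio of the two rates tends to $4$ as $\delta,u\to0$.

\section{Examples}\label{sec:examples}

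The mechanism can be checked by hand in half precision, where $t=11$. Take $x=(1,1)$ and $\mathcal V=\{(\frac34,\frac54),(\frac54,\frac34)\}$. The trigger is the midpoint of the validation points, so no attack exists in exact arithmetic. In (P), with $s=(1,1)$, Algorithm~\ref{alg:orthant} gives $b_0=1536$, $w_1=w_2=\frac12+2^{-10}$ and $b=1537$. On the trigger the accumulator takes the values $1536,1537,1538$. On the validation points it takes the values $1536,1536,1537$ and $1536,1537,1537$. Of the three points, only the trigger makes the neuron fire.

Table~\ref{tab:rates} compares the rates for the values of $\delta$ used in the experiments of \cite{T24}. For $n=200$ and $\delta=1/3$, the leading factors $(1-\delta^2)^{-n/2}$ and $(2/(1-\delta^2))^n$ are about $10^5$ and $10^{70}$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\delta$&$\to0$&$1/3$&$1/2$&$2/3$\\
\midrule
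Exact arithmetic and Theorem~\ref{thm:rate}(iii)&$0$&$0.059$&$0.144$&$0.294$\\
Theorem~\ref{thm:origin}, lower bound as $u\to0$&$0$&$0.125$&$0.222$&$0.320$\\
Theorem~\ref{thm:rate}(i)&$0.693$&$0.811$&$0.981$&$1.281$\\
\bottomrule
\end{tabular}
\caption{The rate $n^{-1}\log M^*$ for large $n$, under the hypotheses of each theorem.}\label{tab:rates}
\end{table}

\section{Conclusions}\label{sec:conclusions}

The protection that a validation set gives against one neuron depends, at the exponential scale, on how an inner product is evaluated. This has consequences for the Owner.

{\it Short summation paths.} In the absence of underflow and of a starting constant, Theorem~\ref{thm:rate}(iii) restores the exact-arithmetic rate once $d\sigma$ is small. Pairwise summation reduces $d$ to $\lceil\log_2n\rceil+1$, and centring the features reduces $\sigma$.

{\it One constant, applied last.} With a preloaded accumulator, neither higher precision (Remark~\ref{rem:precision}) nor centring (Theorem~\ref{thm:origin}) restores that rate in general. Merging a neuron's constants into one final bias removes setting (P).

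{\it Inspecting parameters.} Our attacks hide from a validation set, but their parameters are unusual (Remark~\ref{rem:size}). Large cancelling constants and weights near the underflow threshold deserve scrutiny.

We have not run experiments on trained networks. The constants are not optimised, and the result for (B) in particular should be read asymptotically. Theorem~\ref{thm:owner} requires the Owner to realise prescribed latent vectors. It does not cover stochastic rounding, compensated summation, orders that vary between evaluations, or non-monotone multi-term adders \cite{Mi24}. The exact rate remains open in (B) when $\kappa$ is of order one, and in (P) and (U) when $\|c\|$ is at most of order $R$.

\appendix
\section{Appendix. Proofs of theorems}

We use the standard fact that, for $du<1$, a product of at most $d$ factors from $[1-u,1+u]$ differs from $1$ by at most $\gamma_d=du/(1-du)$ \cite[Lemma 3.1]{H02}. Recall that $u\le1/32$.

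\subsection{Where a floating-point neuron fires}

\begin{lemma}\label{lem:monotone}
For every neuron \eqref{eq:neuron} there is $s\in\{-1,1\}^n$ such that $|\A(v)|\ge|\A(x)|$ whenever $s_i(v_i-x_i)\ge0$ for all $i$.
\end{lemma}

\noindent{\it Proof.} Choose $s_i$ with $s_iw_i\ge0$. Then $w_iv_i\ge w_ix_i$ for each $i$. Addition, rounding and ReLU are nondecreasing, so the inequality persists through the computation. Finally, ReLU is nonnegative. $\square$

\medskip
Now consider the neuron of Algorithm~\ref{alg:orthant} and a floating-point vector $v$. For $i\in I$ put $e_i=|v_i-x_i|/x_i$, and call $i$ \emph{violated} if $s_i(v_i-x_i)<-\tau_ix_i$. The \emph{comparators} are the indices of $I$, except, in (B), those in ramps or in blocks with zero weights.

For a comparator in (P) or (B), let $\pi_i(v)$ be the term passed to the accumulator, namely $w_iv_i$ or $\fl(w_iv_i)$. In (U) let $\pi_i(v)=w_iv_i/\eta$. The weights in (U) are representable, because $|w_i|/\eta$ is an integer not exceeding $H+1$.

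\begin{lemma}\label{lem:comparator}
Let $i$ be a comparator and let $N_i(v)$ be any integer nearest to $\pi_i(v)$. Then $N_i(x)=(1+s_i)/2$ and
\begin{gather}
|\pi_i(v)|+\tfrac12\le\tfrac98+\tfrac58e_i,\label{eq:size}\\
N_i(v)-N_i(x)\le-\mathbf1\{i\text{ is violated}\}+2e_i\mathbf1\{e_i>1\}.\label{eq:compare}
\end{gather}
\end{lemma}

\noindent{\it Proof.} We first verify three properties:
\begin{enumerate}
\item[(a)] $s_iv_i\pi_i(v)\ge0$ and $|\pi_i(v)|\le\frac58|v_i|/x_i$;
\item[(b)] $\pi_i(x)>s_i/2$;
\item[(c)] $\pi_i(v)<s_i/2$ if $i$ is violated.
\end{enumerate}
In (P) and (B), $\pi_i(v)$ equals $(s_i+3u)v_i/(2x_i)$ times a factor in $[(1-u)^2,(1+u)^2]$. Property (a) follows from $(1+3u)(1+u)^2\le1+6u<5/4$. Property (b) follows from
\[
(1+3u)(1-u)^2>1>(1-3u)(1+u)^2,
\]
and (c) from
\[
(1+3u)(1+u)^2(1-6u)<1<(1-5u)(1+6u)\le(1-3u)(1-u)^2(1+6u).
\]
In (U) we have $s_i/2<w_ix_i/\eta\le s_i/2+x_i$ with $x_i\le1/8$, which gives (a) and (b). Property (c) follows from $(\frac12+x_i)(1-3x_i)<\frac12<(\frac12-x_i)(1+3x_i)$.

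Properties (a) and (b) give the value of $N_i(x)$, and (a) gives \eqref{eq:size}. If $i$ is violated, (c) gives $N_i(v)\le N_i(x)-1$. If $e_i\le1$, then $0\le v_i\le2x_i$, so $\pi_i(v)\le5/4$ when $s_i=1$ and $\pi_i(v)\le0$ when $s_i=-1$. In both cases $N_i(v)\le N_i(x)$. If $e_i>1$, then \eqref{eq:size} gives $N_i(v)\le2e_i$, while $N_i(x)\ge0$. $\square$

\begin{lemma}\label{lem:orthant}
Suppose that the neuron of Algorithm~\ref{alg:orthant} fires on $v$, and let $\chi$ be the number of violated indices. In (P) and (U), if $\sum_{i\in I}e_i\le n$, then
\begin{equation}\label{eq:PU}
\chi\le2\sum_{i\in I:\ e_i>1}e_i.
\end{equation}
In (B), with $I_0$ the union of the ramps,
\begin{equation}\label{eq:B}
\chi\le\frac n\ell(3m+4+3h)+\frac{11}{mu}\sum_{i\in I_0}e_i+22\sum_{i\in I}e_i.
\end{equation}
\end{lemma}

\noindent{\it Proof.} Terms with zero weight change nothing and are ignored.

{\it Step 1: Settings (P) and (U).} Since $n\le H/4$, inequality \eqref{eq:size} gives
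\[
\sum_{i\in I}\bigl(|\pi_i(v)|+\tfrac12\bigr)\le\tfrac74n<H/2.
\]
In (P), induction along the sum shows that the accumulator lies in $[H,2H]$ before and after each rounding. Hence it holds an integer, and step $i$ adds an integer $N_i(v)$ nearest to $\pi_i(v)$. In (U), induction up the tree shows that all intermediate values have modulus at most $H\eta/2$, where the floating-point numbers are exactly the multiples of $\eta$. Each product, fused or not, therefore contributes $\eta N_i(v)$, and there is no other error. The same statements hold for $x$. So $S(v)\ge S(x)$ means that $\sum_i(N_i(v)-N_i(x))\ge0$, and \eqref{eq:compare} gives \eqref{eq:PU}.

{\it Step 2: One block in (B).} Consider a block $j$ with nonzero weights. Let $B_j(v)$ be its computed sum and $\chi_j$ its number of violated comparators, and put
\[
L_j=\frac1{mu}\sum_{\text{ramp}}e_i+2\sum_{\text{comparators}}e_i,
\]
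with both sums restricted to the block. We have $\ell\le H/8$ and $(\ell+2)u\le1/8$, so $\gamma_d\le\frac87du\le\frac17$ for $d\le\ell+2$. Counting the rounding of the weights, the accumulator at the end of the ramp is
\[
T(v)=\frac{3H}{2m}\sum_{\text{ramp}}\frac{v_i}{x_i}(1+\theta_i),\qquad|\theta_i|\le\gamma_{m+2}.
\]
Since $H=1/(2u)$, it follows that
\begin{equation}\label{eq:ramp}
|T(v)-3H/2|\le m+2+\frac1{mu}\sum_{\text{ramp}}e_i.
\end{equation}
The same error estimate for the whole block gives
\begin{equation}\label{eq:crude}
|B_j(v)|\le\frac87\Bigl(\frac{3H}{2m}\sum_{\text{ramp}}(1+e_i)+\frac58\sum_{\text{comparators}}(1+e_i)\Bigr)\le2H+L_j.
\end{equation}
We claim that
\begin{equation}\label{eq:block}
B_j(v)-B_j(x)+\chi_j\le2m+4+10L_j.
\end{equation}
Suppose first that $L_j\le H/8$. By \eqref{eq:ramp}, \eqref{eq:size} and induction, every accumulator value from the end of the ramp onwards, before or after rounding, is within
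\[
m+2+\tfrac98(\ell-m)+L_j\le3\ell+L_j\le H/2
\]
of $3H/2$. As in Step 1, $B_j(v)=T(v)+\sum N_i(v)$, with the sum over the comparators of the block. This applies also to $x$, for which all $e_i$ vanish, and shows that $H\le B_j(x)\le2H$. Now \eqref{eq:ramp} and \eqref{eq:compare} give \eqref{eq:block}. If instead $L_j>H/8$, then by \eqref{eq:crude} the left side of \eqref{eq:block} is at most $H+L_j+\ell\le10L_j$.

{\it Step 3: Combining the blocks.} For blocks with zero weights set $B_j=L_j=\chi_j=0$. The errors made in adding the block sums for $v$ and for $x$ total at most
\[
\gamma_h\sum_j(4H+L_j)\le\frac{3hn}{\ell}+\sum_jL_j.
\]
Hence $S(v)\ge S(x)$ and \eqref{eq:block} imply that $\sum_j\chi_j\le(2m+4+3h)n/\ell+11\sum_jL_j$. Each block contains at most $m$ indices of $I$ that are not comparators, and \eqref{eq:B} follows. $\square$

\subsection{Proof of Theorem \ref{thm:clean}}

An admissible $v$ has $e_i\le1$ for all $i$. If the neuron fires on it, then no index is violated, by \eqref{eq:PU}. As $|v_i-x_i|>\tau_ix_i$, this forces $s_i=\mathrm{sign}(v_i-x_i)$ for every $i$, an event of probability $2^{-n}$. A union bound gives the first claim.

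The $2^n$ points with $v_i\in\{0,2x_i\}$ are admissible. By Lemma~\ref{lem:monotone}, each attack with trigger $x$ is defeated by at least one of them. A uniformly random subset of size $M$ thus defeats it with probability at least $M2^{-n}$. Averaging over the Attacker's randomness gives a fixed subset with the same property.

In exact arithmetic $|\A|$ is convex, so $|\A(x)|\le\max\{|\A(0)|,|\A(2x)|\}$. $\square$

\subsection{Proof of Theorem \ref{thm:attack}}

Fix $v\in\B(c,R)$. By a union bound it suffices to estimate the probability that the neuron fires on $v$. We may assume that $\rho\le1$, since otherwise \eqref{eq:attack} is trivial for large $C$. The proof has three parts.

{\it Part 1. If the neuron fires on $v$, at most $k$ indices are violated or lie outside $I$.} Since $\|x-c\|\le R$, at most $4R^2/\mu^2=4n/A^2$ indices lie outside $I$. For $i\in I$ we have $\mu/2\le x_i\le2K\mu$, and in (B) the condition $\kappa\ge8$ gives $m\le\ell$. So Algorithm~\ref{alg:orthant} applies. From $\|v-x\|\le2R$ we obtain
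\[
\sum_{i\in I}e_i^2\le\frac{16n}{A^2},\qquad\sum_{i\in I}e_i\le\frac{4n}{A}\le n.
\]
In (P) and (U), inequality \eqref{eq:PU} gives $\chi\le32n/A^2$, which proves the claim.

In (B) we have $|I_0|\le mn/\ell$ and $A\ge16\kappa$. By the Cauchy--Schwarz inequality and the choice of $m$,
\[
\frac1{mu}\sum_{i\in I_0}e_i\le\frac{4n}{\kappa}\sqrt{\frac\ell m}\le2n\kappa^{-2/3},\qquad
\sum_{i\in I}e_i\le\frac{n}{4\kappa}\le\frac n8\kappa^{-2/3}.
\]
Also $3m\le12\ell\kappa^{-2/3}+3$ and $4n/A^2\le\frac14n\kappa^{-2/3}$. The claim follows from \eqref{eq:B}, because $12+22+\frac{22}{8}+\frac14=37$.

{\it Part 2. A probability bound.} Let $z\in\Real^n$ be fixed with $\|z\|^2\le(1+\omega)n$, where $\omega\ge0$, and let $0\le q\le n$ be an integer. Let $\mathcal E$ be the event that $s_iz_i>\sqrt{Y_i}$ for all but at most $q$ indices. Here $\Pr$ and $\E$ refer to independent $s_i$ and $Y_i$, before conditioning on $\mathcal G$. We show that
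\begin{equation}\label{eq:prob}
\Pr(\mathcal E\mid\mathcal G)\le C_1\sqrt n\,e^{C_1(\omega n+\sqrt{qn})}\Bigl(\frac{1-a}2\Bigr)^n,\qquad C_1=C_1(a).
\end{equation}

Put $\beta=a/(1-a)$. For $y>0$,
\[
\E\bigl[e^{Y_i/(1-a)}\mathbf1\{Y_i<y\}\bigr]=1-a+a\int_0^ye^{\beta r}\,dr=(1-a)e^{\beta y}.
\]
At most one value of $s_i$ permits $s_iz_i>\sqrt{Y_i}$, and neither does if $z_i=0$. Therefore
\[
\E\bigl[e^{Y_i/(1-a)}\mathbf1\{s_iz_i>\sqrt{Y_i}\}\bigr]\le\frac{1-a}2\,e^{\beta z_i^2}.
\]
On $\mathcal G$, every set $J$ of $q$ indices satisfies $\sum_{i\in J}Y_i\le2\sqrt{qn}$, and so $\sum_{i\notin J}Y_i\ge an-1-2\sqrt{qn}$. Markov's inequality, independence and a union bound over $J$ give
\[
\Pr(\mathcal E\cap\mathcal G)\le\binom nq\Bigl(\frac{1-a}2\Bigr)^{n-q}
\exp\Bigl(\beta(1+\omega)n-\frac{an-1-2\sqrt{qn}}{1-a}\Bigr).
\]
The terms $\beta n$ and $an/(1-a)$ cancel. Moreover $q\le\sqrt{qn}$, and $\binom nq\le(en/q)^q\le e^{2\sqrt{qn}}$ for $q\ge1$.

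It remains to show that $\sqrt n\Pr(\mathcal G)$ is bounded below. The local limit theorem \cite{Sh64} states that, for the sum $W_n$ of $n$ independent copies of a centred non-lattice variable with finite positive variance, $\sqrt n\Pr(W_n\in[-1,0])$ has a positive limit. We apply it to $\sum_i(Y_i-a)$. Since $\E Y_i^2\le2$ and $\E Y_i^4\le24$, Chebyshev's inequality gives $\Pr(\sum_iY_i^2>4n)\le6/n$. This settles large $n$. For every $n$ we have $\Pr(\mathcal G)>0$, because $\mathcal G$ holds when all $Y_i$ are slightly below $a$. This proves \eqref{eq:prob}.

{\it Part 3. Firing implies $\mathcal E$.} On $\mathcal G$ we have $\|\xi\|\le(\delta+\rho)\sqrt n$. With $\lambda=\delta/(\delta+\rho)\ge\delta/2$ it follows that
\[
s_i(x_i^0-c_i)\ge\frac{\lambda R}{\sqrt n}\bigl(\sqrt{Y_i}+\rho\bigr).
\]
For $i\in I$ let $\zeta_i=|x_i-x_i^0|+\tau_ix_i$. In all three settings $\tau_ix_i\le12K^2\tau\mu$, so
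\[
\|\zeta\|\le R(\alpha+12K^2\tau A)\le12K^2\rho^2R.
\]
Hence $\zeta_i\ge\lambda\rho R/\sqrt n$ for at most $576K^4\rho^2n/\delta^2$ indices. Any other index of $I$ that is not violated satisfies
\[
s_i(v_i-c_i)\ge s_i(x_i^0-c_i)-\zeta_i>\frac{\lambda R}{\sqrt n}\sqrt{Y_i}.
\]
By Part 1, firing on $v$ therefore implies $\mathcal E$ with
\[
z=\frac{\sqrt n}{\lambda R}(v-c),\qquad q=\min\bigl\{n,\ k+\lfloor576K^4\rho^2n/\delta^2\rfloor\bigr\},
\]
whichever $x$ is returned in step 3. The vector $z$ is deterministic, and $\|z\|^2\le n/\lambda^2\le(1+3\rho/\delta^2)n$. Also $\sqrt{qn}\le\sqrt{kn}+24K^2\rho n/\delta$. Substitution in \eqref{eq:prob} completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:owner}}

Let $N=\lceil n^2/(1-\bar a)\rceil$, and let $\mathcal Y$ be the set of $y\in\{0,\frac1N,\dots,\frac{N-1}N\}^n$ with $\sum_iy_i\le\bar a+(1-\bar a)/n$. Draw $U$ uniformly from the simplex $\{U_i\ge0,\ \sum_iU_i=1\}$, and independently draw $s'$ uniformly from $\{-1,1\}^n$. The part of the simplex where $U_i\ge y_i$ for all $i$ is a homothetic copy with ratio $1-\sum_iy_i$. So, for each $s\in\{-1,1\}^n$ and $y\in\mathcal Y$,
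\[
\Pr(s'=s,\ U\ge y)\ge2^{-n}(1-\bar a)^{n-1}\Bigl(1-\frac1n\Bigr)^{n-1}\ge p:=\frac1e\Bigl(\frac{1-\bar a}2\Bigr)^n.
\]
There are at most $(2N)^n$ pairs $(s,y)$. For $M=\lceil n\log(2N)/p\rceil$ we have $(2N)^n(1-p)^M<1$. Hence some list of $M$ samples $(s',U)$ contains, for every pair $(s,y)$, a sample with $s'=s$ and $U\ge y$. This $M$ is within the stated bound.

Put $r=(1-\sigma)R$. For each sample, include in $\mathcal V$ the vector with coordinates
\[
v_i=\fl\bigl(c_i+s_i'r\sqrt{U_i}\bigr).
\]
It lies in $\B(c,R)$, because rounding moves it by at most $\sigma R$.

Take any neuron, with signs $s$ from Lemma~\ref{lem:monotone}, and any trigger $x\in\B(c,\delta R)$. Round each $(x_i-c_i)^2/r^2$ up to a multiple $y_i$ of $1/N$. Then $\sum_iy_i\le\bar a+n/N\le\bar a+(1-\bar a)/n<1$, so $y\in\mathcal Y$. The corresponding sample satisfies $s_i(c_i+s_ir\sqrt{U_i}-x_i)\ge0$ for all $i$. Rounding is monotone and fixes $x_i$, so $s_i(v_i-x_i)\ge0$ as well. Thus $|\A(v)|\ge|\A(x)|$, and the attack fails. $\square$

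\subsection{Proof of Theorem \ref{thm:rate}}

{\it Parts (i) and (ii).} In every case $\sigma\le u(KA+2)=O(uA)\to0$; in (U) this uses $u\le\mu$. Theorem~\ref{thm:owner} gives the upper bound in (i). It also gives the upper bound in (ii), where $\bar a=\delta^2+O(n^{-2})$.

For the lower bounds, carry out step 3 of Algorithm~\ref{alg:target} by rounding the coordinates of $x^0$ towards those of $c$. Then $x\in\B(c,\delta R)$, and we may take $\alpha=2\sigma/\delta$. If \eqref{eq:attack} is positive, every set of $M$ points admits a successful attack. Hence, for large $n$,
\[
M^*\ge\frac{e^{-C(\rho n+\sqrt{kn})}}{C\sqrt n}\left(\frac2{1-\delta^2}\right)^n.
\]
In (i) we have $\rho\to0$ and $k/n\to0$ by \eqref{eq:parameters}; note that $\ell=\kappa/(uA)\to\infty$ in (B). In (ii) we have $k=0$ and $\rho n=O(1)$.

{\it Part (iii).} Since $du\to0$, for large $n$ every floating-point $v\in\B(c,R)$ satisfies
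\begin{equation}\label{eq:backward}
|S(v)-\langle w,v\rangle|\le\gamma_d\|w\|\|v\|\le2d\sigma R\|w\|.
\end{equation}
Fix $\delta'\in(\delta,1)$. By \cite{W67}, there are $(1-\delta'^2)^{-n/2}e^{o(n)}$ unit vectors $z_j$ such that $\max_j\langle\theta,z_j\rangle\ge\delta'$ for every unit vector $\theta$. Let $\mathcal V$ consist of the points $c+(1-\sigma)Rz_j$, rounded to nearest. For any $w$ and any $x\in\B(c,\delta R)$, some $v\in\mathcal V$ has
\[
\langle w,v-x\rangle\ge\bigl((1-\sigma)\delta'-\sigma-\delta\bigr)R\|w\|\ge4d\sigma R\|w\|
\]
once $n$ is large. By \eqref{eq:backward}, $S(v)\ge S(x)$, so the attack fails. Letting $\delta'\downarrow\delta$ gives the upper bound.

The lower bound comes from the attack of \cite{T24}. Draw $\theta$ uniformly from the unit sphere, let $w=\fl(\theta)$, and obtain $x$ by rounding $c+\delta R\theta$ towards $c$. Since $|S(x)|\le2(\|c\|+R)$, there is $b\in\F$ with $0<S(x)-b\le4\sigma R$. Choose $D$ so that $\A(x)=\Delta$. If the neuron fires on $v\in\B(c,R)$, then \eqref{eq:backward} and $\|w-\theta\|\le u$ give
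\[
\langle\theta,v-c\rangle\ge\bigl(\delta-O(d\sigma)\bigr)R.
\]
For a unit vector $z$ and $0<r<1$, the cap $\{\langle\theta,z\rangle\ge r\}$ has measure at most $(1-r^2)^{(n-1)/2}$. So the neuron fires on $v$ with probability at most $(1-\delta^2)^{n/2}e^{o(n)}$, uniformly in $v$, and a union bound gives the lower bound.

Finally, in (B) we may take $d=\ell+h+1\le3\ell$, so that $d\sigma=O(\kappa)$. $\square$

\subsection{Proof of Theorem \ref{thm:origin}}

Put $r=\delta R/\sqrt n$ and $\bar w=\fl((1+3u)/(2r))$. Draw uniform signs $s$, and set $x_i=s_ir$, $w_i=s_i\bar w$ and $b_0=3H/2$. Fix a floating-point $v\in\B(0,R)$. The $i$th term of the sum is $s_i\pi_i$, where $\pi_i$ equals $\bar wv_i$ or $\fl(\bar wv_i)$ and does not depend on $s$. The numbers $g_i=|\pi_i|+\frac12$ satisfy $g_i\le(1+6u)|v_i|/(2r)+\frac12$. Hence
\[
\|g\|\le\frac{(1+\delta+6u)\sqrt n}{2\delta},\qquad\sum_ig_i\le\frac{1.1\,n}{\delta}\le\frac H2.
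\]
For all signs, the accumulator therefore stays in $[H,2H]$, and step $i$ adds an integer $N_i$ nearest to $s_i\pi_i$, with $|N_i|\le g_i$.

On the trigger every term lies in $(\frac12,\frac58]$, so $S(x)=3H/2+n$. Take $b=S(x)-1$ and $D=\Delta$. Then the neuron fires on $v$ exactly when $\sum_iN_i\ge n$.

Let $T$ be the integer in the accumulator before step $i$. The reflection $y\mapsto2T-y$ preserves the integers and their parity, so it commutes with rounding to the nearest integer with ties to even. Thus, given $s_1,\dots,s_{i-1}$, reversing $s_i$ reverses $N_i$. The $N_i$ are therefore martingale differences, and the Azuma--Hoeffding inequality gives
\[
\Pr\Bigl(\sum_iN_i\ge n\Bigr)\le\exp\Bigl(-\frac{n^2}{2\|g\|^2}\Bigr)\le\exp\Bigl(-\frac{2\delta^2n}{(1+\delta+6u)^2}\Bigr).
\]
A union bound over $\mathcal V$ completes the proof. $\square$

\end{document}
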